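\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\ai}{\alpha_\infty}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The fastest possible rate of convergence for inhomogeneous $M/M/S$ systems with bounded batches and eventually ordered initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Lower bounds on the rate of convergence are obtained for four classes of inhomogeneous Markovian queues with single or batch arrivals and service. The intensities and batch sizes are bounded, and the intensities do not depend on the state above some level. Arrivals persist in time and are either state-independent or single with positive intensities. No monotonicity is assumed. It is proved that two different initial distributions with eventually ordered tails cannot merge exponentially faster than the Chernoff bound of the random walk that describes a long queue. This covers every pair in which one distribution has finite support. If the intensities have mean values and the mean drift is negative, the bound is an explicit rate $\ai$, equal to $(\sqrt{S\bar\mu}-\sqrt{\bar\la})^2$ for the ordinary $M/M/S$ queue. If moreover the intensities are periodic and the initial tails are light enough, the distance has exact order $t^\kappa e^{-\gamma t}$, where $\gamma$ belongs to a finite set with largest element $\ai$. For four standard $M/M/S$ systems above explicit loads, all such pairs merge at the rate $\ai$ exactly, even without periodicity. Examples show that the assumptions on tails, batch sizes and arrivals cannot be dropped.

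\section{Introduction}

Let $X(t)$ be the number of customers in a Markovian queue whose intensities vary with time, and let $\vp^*(t)$, $\vp^{**}(t)$ be its distributions under two initial conditions. Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva \cite{Z16} estimated the distance between these distributions for four classes of systems:
\begin{enumerate}[I.]
\item single arrivals and single services, both possibly state-dependent;
\item state-independent batch arrivals and state-dependent single services;
\item state-dependent single arrivals and batch services;
\item state-independent batch arrivals and batch services.
\end{enumerate}
Their tool is the logarithmic norm; see also \cite{Z95,GZ,ZK,Z19}. When a certain transformed intensity matrix has non-negative off-diagonal entries, it bounds a weighted distance from above by $\exp(-\int\alpha)$ and from below by $\exp(-\int\chi)$. A better lower bound is available for stochastically ordered initial distributions.

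The two general bounds are far apart. For the ordinary $M/M/S$ queue with mean intensities $\bar\la,\bar\mu$ and load close to one, the best geometric weights give the exponents
$$
(\sqrt{S\bar\mu}-\sqrt{\bar\la})^2\qquad\text{and}\qquad(\sqrt{S\bar\mu}+\sqrt{\bar\la})^2 .
$$
As the load tends to one, the first tends to $0$ and the second to $4S\bar\mu$. The difficulty is cancellation. A well chosen pair of initial distributions may remove the slow components of the solution, which physicists call the strong Mpemba effect \cite{KRHV}. A lower bound has to say how much can be gained in this way.

This paper answers the question for initial distributions whose tails are ordered from some point on. The systems are those of the four classes with bounded batches, whose intensities do not depend on the state above some level (see (A1)--(A3) below). The answer depends only on the random walk that the queue follows above this level. No choice of the remaining intensities or of the initial pair gives an exponential gain over the Chernoff bound of that walk (Theorem 1). In the example above, the second exponent can thus be replaced by the first.

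For general time dependence this sharp bound is proved along a sequence of times. When the intensities have mean values and the mean drift is negative, Theorem 2 adds a bound for all large times, for light initial tails. That bound is sharp whenever the matching upper bound holds. For periodic intensities, Theorem 3 gives the exact order of the distance and shows that the limiting rate is attained in every such model.

The argument has three steps. First, the generating function of $\vp^*(t)-\vp^{**}(t)$ is expressed through finitely many boundary probabilities. Secondly, if these decay too fast, the generating function of the initial difference continues analytically along the whole positive axis, and this forces it to be a polynomial. Thirdly, its behaviour at infinity shows that the polynomial is zero. The last step is the one that needs bounded batches, and the conclusion is false for geometric batches.

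For homogeneous birth-death queues and finitely supported initial distributions, the bound follows from the spectral representation of Karlin and McGregor \cite{KM}, because a non-zero polynomial cannot vanish on an interval. Precise rates for the homogeneous $M/M/S$ queue are in \cite{vD,GG,NVM}. That representation is not available for batches or for varying intensities. Generating functions with unknown boundary probabilities are a classical device for time-dependent queues \cite{Cl,Ma}. Entire functions are used to prove uniqueness theorems for discrete Schr\"odinger equations in \cite{JLMP}. The proof of Theorem 3 combines Theorem 2 with the standard Fredholm theory and singularity analysis \cite{RS,FS}.

Section 2 describes the systems. Section 3 contains the theorems and their proofs. Section 4 applies them to the four $M/M/S$ systems of \cite{Z16}, and Section 5 gives examples.

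\section{System description and definitions}

Let $\{X(t),\,t\ge0\}$ be a Markov chain on $\{0,1,2,\dots\}$ with measurable intensities $q_{ij}(t)$ satisfying $\sup_i|q_{ii}(t)|\le L$. Put $q_{ij}=0$ for $j<0$. The following assumptions are in force throughout Section 3.

\begin{itemize}
\item[(A1)] There are an integer $S\ge1$ and functions $c_k(t)$, $0<|k|\le S$, such that $q_{ij}(t)=0$ for $|i-j|>S$, and $q_{i,i+k}(t)=c_k(t)$ for $i\ge S$.
\item[(A2)] Either (a) $q_{i,i+k}(t)=c_k(t)$ for all $i\ge0$ and $1\le k\le S$, or (b) all upward jumps have size one and $q_{i,i+1}(t)>0$ for all $i$ and almost all $t$.
\item[(A3)] The function $\Lambda(t)=\int_0^t\sum_{k>0}c_k(s)\,ds$ satisfies $\liminf_{t\to\infty}\Lambda(t)/t>0$.
\end{itemize}
Case (a) corresponds to classes II and IV, and case (b) to classes I and III. The service intensities in the states below $S$ are arbitrary.

Write $\vy(t)=(y_n(t))_{n\ge0}=\vp^*(t)-\vp^{**}(t)$ and
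$$
\|\vy\|_r=\sum_{n\ge0}|y_n|r^n,\qquad \|\vy\|=\|\vy\|_1,\qquad m(t)=\sum_{n<S}|y_n(t)| .
$$
The norm $\|\vy(t)\|$ is non-increasing and at most $2$. For every $r\ge1$ the forward Kolmogorov system is a linear equation with a bounded operator in the norm $\|\cdot\|_r$. Hence $\|\vy(0)\|_r<\infty$ implies that $\|\vy(t)\|_r$ grows at most exponentially, and $\vy(0)\ne0$ implies $\vy(t)\neq0$.

A pair of initial distributions is called \emph{eventually ordered} if the tail differences
$$
w_n=\sum_{j\ge n}y_j(0)
$$
are either non-negative for all large $n$ or non-positive for all large $n$. This holds if one of the two distributions has finite support. It also holds for stochastically ordered pairs, and whenever $\vy(0)$ has finitely many sign changes.

Above the level $S$ the chain is a random walk, described by
$$
g(t,z)=\sum_{0<|k|\le S}c_k(t)(z^k-1),\qquad G(t,z)=\int_0^tg(s,z)\,ds,\qquad z\ne0 .
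$$
Its Chernoff exponent is
$$
J(t)=-\inf_{x\ge1}G(t,x).
$$
For the ordinary $M/M/S$ queue, $J(t)$ is the square of the positive part of $(S\int_0^t\mu)^{1/2}-(\int_0^t\la)^{1/2}$.

Theorems 2 and 3 use one more assumption.
\begin{itemize}
\item[(A4)] The means $\bar c_k=\lim_{t\to\infty}t^{-1}\int_0^tc_k(s)\,ds$ exist, and $\sum_kk\bar c_k<0$.
\end{itemize}
Then $G(t,z)/t\to\bar g(z)=\sum_k\bar c_k(z^k-1)$ locally uniformly in $z\ne0$. The function $\psi(\theta)=\bar g(e^\theta)$ is strictly convex, with $\psi(0)=0$, $\psi'(0)<0$ and $\psi(+\infty)=+\infty$. So $\bar g$ is positive on $(0,1)$ and has a unique minimum point $z_*>1$ on $(0,\infty)$. Put
\begin{equation}
\ai=-\bar g(z_*)>0 .
\end{equation}

\section{Main results}

Let $F(t,z)=\sum_ny_n(t)z^n$. By (A1), the forward Kolmogorov system gives $\partial_tF=gF+b$, where
\begin{equation}\label{b}
b(t,z)=\sum_{n<S}y_n(t)z^n\sum_{0<|k|\le S}\bigl(q_{n,n+k}(t)-c_k(t)\bigr)(z^k-1).
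\end{equation}
Therefore
\begin{equation}\label{duh}
e^{-G(t,z)}F(t,z)=F(0,z)+\int_0^te^{-G(s,z)}b(s,z)\,ds .
\end{equation}
This holds for $0<|z|\le r$ whenever $r\ge1$ and $\|\vy(0)\|_r<\infty$.

The function $b(t,\cdot)$ is a Laurent polynomial with $b(t,1)=0$. One has $|b(t,z)|\le C(z)m(t)$ with $C(z)$ locally bounded on $z\neq0$, and
\begin{equation}\label{bb}
|b(t,z)|\le8L|z|^{2S},\qquad|z|\ge1 .
\end{equation}
The Laurent coefficients of $e^{G(t,z)-G(s,z)}$ are non-negative for $s\le t$, so (\ref{duh}) also gives
\begin{equation}\label{up}
\|\vy(t)\|_x\le e^{G(t,x)}\Bigl(\|\vy(0)\|_x+C_x\int_0^te^{-G(s,x)}m(s)\,ds\Bigr),\qquad1\le x\le r .
\end{equation}
Wherever the integral converges, put
$$
I(z)=\int_0^\infty e^{-G(s,z)}b(s,z)\,ds .
$$
The key fact is that the boundary term $I$ can never cancel the initial term $F(0,\cdot)$. Its proof uses Pringsheim's theorem \cite[Theorem IV.6]{FS}: a power series with non-negative coefficients and finite radius of convergence $r_0>0$ is singular at the point $r_0$.

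\begin{lemma}\label{L1}
Let the initial pair be eventually ordered. Suppose that $I$ converges locally uniformly in a complex neighbourhood of a ray $(x_0,\infty)$, $x_0>0$. Suppose also that $F(0,z)+I(z)=0$ on a non-empty open subinterval of this ray lying inside the disc of convergence of $F(0,\cdot)$. Then $\vy(0)=0$.
\end{lemma}

\begin{proof}
By (A3) there are $c,s_0>0$ with $\Lambda(s)\ge cs$ for $s\ge s_0$. Put $R=1+(2L+1)/c$.

\emph{Step 1: $\vy(0)$ has finite support.}
Since $\sum_ny_n(0)=0$, one has $F(0,z)=(z-1)W(z)$ with $W(z)=\sum_{n\ge1}w_nz^{n-1}$. The radius of convergence $r_0$ of $W$ is at least that of $F(0,\cdot)$. The function $-I(z)/(z-1)$ is analytic near $(x_0,\infty)$, because $b(s,1)=0$. It agrees with $W$ on an interval, and hence on $(x_0,r_0)$. If $r_0$ were finite, $W$ would be regular at $r_0$. This contradicts Pringsheim's theorem, since the $w_n$ eventually have one sign. So $W$ is entire, and
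\begin{equation}\label{zero}
F(0,z)=-I(z),\qquad z>x_0 .
\end{equation}
For real $z\ge1$ one has $G(s,z)\ge(z-1)\Lambda(s)-Ls$. Thus $\int_0^\infty e^{-G(s,z)}ds$ is bounded on $z\ge R$, and (\ref{bb}) gives $W(z)=O(z^{2S})$ as $z\to+\infty$. A power series with this bound whose coefficients eventually have one sign is a polynomial.

Assume from now on that $\vy(0)\neq0$, and let $d$ be the degree of $F(0,\cdot)$.

\emph{Step 2: case (a) is impossible.}
Let $t_0=\sup\{t:\Lambda(t)=0\}$. There are no arrivals before $t_0$, so $\vy(t_0)$ has finite support, and it is non-zero. By (\ref{duh}), the relation (\ref{zero}) remains valid when the origin of time is moved to $t_0$. One may therefore assume that $\Lambda(s)>0$ for all $s>0$.

Let $N_s$ be the number of customers who arrive during $[0,s]$. In case (a) this is a compound Poisson variable, and for real $z\ge1$
$$
Ez^{N_s}=e^{G^+(s,z)},\qquad G^+(s,z)=\int_0^s\sum_{k>0}c_k(u)(z^k-1)\,du\ge(z-1)\Lambda(s).
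$$
Also $G(s,z)\ge G^+(s,z)-Ls$. Only terms with $k<0$ occur in (\ref{b}), and $X(s)\le X(0)+N_s$. Consequently
$$
|b(s,z)|\le2L\sum_{n<S}|y_n(s)|z^n\le4L\,Ez^{\min(d+N_s,S)}\le4L\min\{z^de^{G^+(s,z)},z^S\}.
$$
Substitution into (\ref{zero}) gives
$$
z^{-d}|F(0,z)|\le4L\int_0^\infty e^{Ls}\min\{1,\,z^Se^{-(z-1)\Lambda(s)}\}\,ds .
$$
The right side tends to zero as $z\to+\infty$: use dominated convergence on $(0,s_0)$, and $\Lambda(s)\ge cs$ on $(s_0,\infty)$. The left side tends to $|y_d(0)|\ne0$, a contradiction.

\emph{Step 3: case (b) is impossible.}
Now all arrivals are single, so for $|z|\ge1$ and $s\ge t$
\begin{equation}\label{half}
\bigl|G(s,z)-G(t,z)-(z-1)(\Lambda(s)-\Lambda(t))\bigr|\le2L(s-t).
\end{equation}
Hence $I$ converges and is analytic in the half-plane $\re z>R$, and (\ref{zero}) extends to this half-plane. Fix $t$. By (\ref{duh}),
$$
F(t,z)=-\int_t^\infty e^{G(t,z)-G(s,z)}b(s,z)\,ds,\qquad\re z>R ,
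$$
and (\ref{bb}), (\ref{half}) give $|F(t,z)|\le C_t|z|^{2S}$ there. For $\re z\le R$ and $|z|\ge1$, formula (\ref{duh}) itself, with (\ref{bb}) and (\ref{half}), gives $|F(t,z)|\le C_t|z|^{D}$, where $D=\max(d,2S)$.

The function $F(t,\cdot)$ is entire. By Liouville's theorem it is a polynomial of degree at most $D$, for every $t$. Let $n$ be the largest state for which $y_n(\cdot)$ is not identically zero. The Kolmogorov equation for the state $n+1$ reads $0=q_{n,n+1}(t)y_n(t)$ almost everywhere. Since $q_{n,n+1}>0$ almost everywhere and $y_n$ is continuous, $y_n\equiv0$, a contradiction.
\end{proof}

The lemma yields a lower bound for arbitrary time dependence.

\begin{theorem}\label{T1}
Let (A1)--(A3) hold. For every eventually ordered pair of different initial distributions,
$$
\limsup_{t\to\infty}\frac1t\Bigl(\ln\|\vp^*(t)-\vp^{**}(t)\|+J(t)\Bigr)\ge0 .
$$
\end{theorem}

\begin{proof}
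Otherwise $\|\vy(t)\|\le Ce^{-J(t)-2\delta t}$ for some $\delta>0$. Every $x\ge1$ has a complex neighbourhood in which $|G(t,z)-G(t,x)|\le\delta t$ for all $t$. Since $-G(t,x)\le J(t)$, in this neighbourhood
$$
|e^{-G(t,z)}|\,\|\vy(t)\|\le Ce^{-\delta t}.
$$
So $I$ converges locally uniformly near a ray $(1-\eta,\infty)$, where $\eta>0$ is small. For $z\in(1-\eta,1)$ one has $|F(t,z)|\le\|\vy(t)\|$, so the left side of (\ref{duh}) tends to zero. Thus $F(0,z)+I(z)=0$ on this interval, and Lemma \ref{L1} gives $\vy(0)=0$.
\end{proof}

When the means exist, the obstruction is already visible in finitely many state probabilities, and there is also a bound valid at all large times. For $0\le\alpha\le\ai$ let $z_\alpha\ge z_*$ be the root of $\bar g(z)=-\alpha$, and put
$$
\beta(\alpha)=\alpha+z_\alpha\,\bar g'(z_\alpha)\ln z_\alpha .
$$
Note that $\beta(\ai)=\ai$.

\begin{theorem}\label{T2}
Let (A1)--(A4) hold, and take an eventually ordered pair of different initial distributions.
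\begin{enumerate}[(i)]
\item One has
$\displaystyle\limsup_{t\to\infty}\frac1t\ln\sum_{n<S}|p_n^*(t)-p_n^{**}(t)|\ge-\ai$.
\item If all services are single and $q_{i,i-1}(t)\ge\mu_0>0$ for all $i\ge1$ and $t\ge0$, then the idle probability alone satisfies
$$
\limsup_{t\to\infty}\frac1t\ln|p_0^*(t)-p_0^{**}(t)|\ge-\ai .
$$
\item Let $0\le\alpha\le\ai$ and $\|\vy(0)\|_r<\infty$ for some $r>z_\alpha$. If $\|\vy(t)\|\le e^{-\alpha t+o(t)}$, then
$$
\liminf_{t\to\infty}\frac1t\ln\|\vp^*(t)-\vp^{**}(t)\|\ge-\beta(\alpha).
$$
In particular, if this upper bound holds with $\alpha=\ai$, then $\|\vy(t)\|=e^{-\ai t+o(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $m(t)\le e^{-\gamma t+o(t)}$, then $I$ converges locally uniformly on the open set $\Omega_\gamma=\{z\neq0:\re\bar g(z)>-\gamma\}$.

(i) Suppose that this bound on $m$ holds with some $\gamma>\ai$. Then $\Omega_\gamma$ contains $(0,\infty)$. For $z\in(0,1)$ one has $\bar g(z)>0$ and $|F(t,z)|\le2$, so the left side of (\ref{duh}) tends to zero. Lemma \ref{L1} gives $\vy(0)=0$, a contradiction.

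(ii) Put $m_n(t)=\max\{|y_j(s)|:j\le n,\ t\le s\le t+1\}$. Integrate the equation
$$
y_n'=q_{n+1,n}\,y_{n+1}+\sum_{j\le n}q_{jn}y_j
$$
over $[t,t+h]$, $0<h\le1$. On this interval $|y_{n+1}'|\le C_nm_{n+2}(t)$, so
$$
\mu_0h\,|y_{n+1}(t)|\le C_n\bigl(m_n(t)+h^2m_{n+2}(t)\bigr).
$$
Take $h=(m_n/m_{n+2})^{1/2}$, or let $h\to0$ if $m_n(t)=0$. This gives $|y_{n+1}(t)|\le C_n'\,(m_n(t)m_{n+2}(t))^{1/2}$.

The numbers $u_n=\limsup_{t\to\infty}t^{-1}\ln m_n(t)\in[-\infty,0]$ are non-decreasing in $n$, and the last inequality shows that $u_{n+1}\le(u_n+u_{n+2})/2$. If $u_0=-\infty$, all $u_n$ equal $-\infty$. Otherwise the sequence is convex, non-decreasing and bounded, hence constant. In both cases $u_0=u_{S-1}$, and (i) applies.

(iii) The set $\Omega_\alpha$ contains $(z_\alpha,\infty)$. By Lemma \ref{L1}, the analytic function $F(0,\cdot)+I$ has only isolated zeros on $(z_\alpha,r)$. Take $z_\alpha<e^{\theta_1}<e^{\theta_2}<r$ such that $e^{\theta_1}$ is not a zero. By (\ref{duh}) and (\ref{up}),
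$$
\|\vy(t)\|_{e^{\theta_1}}\ge|F(t,e^{\theta_1})|=e^{\psi(\theta_1)t+o(t)},\qquad
\|\vy(t)\|_{e^{\theta_2}}\le e^{\psi(\theta_2)t+o(t)} .
$$
H\"older's inequality gives $\|\vy\|_{e^{\theta_1}}^{\theta_2}\le\|\vy\|^{\theta_2-\theta_1}\|\vy\|_{e^{\theta_2}}^{\theta_1}$. Hence
$$
\liminf_{t\to\infty}\frac1t\ln\|\vy(t)\|\ge\frac{\theta_2\psi(\theta_1)-\theta_1\psi(\theta_2)}{\theta_2-\theta_1}.
$$
As $\theta_2\downarrow\theta_1$ the right side tends to $\psi(\theta_1)-\theta_1\psi'(\theta_1)$. It remains to let $\theta_1\downarrow\ln z_\alpha$.
\end{proof}

The upper bound required in (iii) always holds with $\alpha=0$. For the ordinary $M/M/S$ queue with load $\rho=\bar\la/(S\bar\mu)<1$ one finds $\beta(0)=(S\bar\mu-\bar\la)\ln(1/\rho)$, and $\beta(0)/\ai\to4$ as $\rho\to1$. Any upper bound obtained by the logarithmic norm improves this exponent.

\medskip
In the rest of this section all intensities are $1$-periodic. Put
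$$
\varphi(z)=e^{\bar g(z)}=e^{G(1,z)},\qquad\xi_*=e^{\ai}.
$$
Let $\mathcal M$ be the class of functions of $\xi$, with values in a Banach space, that have two properties. They are meromorphic in a slit disc $\{|\xi|<\xi_*+\eta\}\setminus[\xi_*,\infty)$ for some $\eta>0$. Near $\xi_*$ they are given by a function of $\sqrt{1-\xi/\xi_*}$ that is meromorphic in a neighbourhood of $0$. The class is closed under sums and products, and each member has finitely many poles in $|\xi|\le\xi_*$.

\begin{lemma}\label{L2}
Let $h(z)$ be a Banach space valued function analytic near the circle $|z|=z_*$. Then
$$
\oint_{|z|=z_*}\frac{h(z)\,dz}{1-\xi\varphi(z)},\qquad|\xi|<\xi_*,
$$
extends to a member of $\mathcal M$ with no poles in the slit disc. As a function of $\sqrt{1-\xi/\xi_*}$ it has at most a simple pole at $0$. The residue is a linear combination of finitely many values of $h$.
\end{lemma}

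\begin{proof}
On the circle $|\varphi(z)|\le1/\xi_*$. Equality holds only at the finitely many points $z_j=\omega z_*$ with $\omega^k=1$ whenever $\bar c_k>0$. At each of them
$$
\bar g(z_je^{i\theta})=-\ai-\tfrac12\psi''(\ln z_*)\theta^2+O(\theta^3).
$$
So the equation $\xi_*\varphi(z)=1-\zeta^2$ defines a local coordinate $\zeta$ near $z_j$, in which the circle is tangent to the real axis. Deform the circle slightly, so that near each $z_j$ it follows a short segment $-\delta\le\zeta\le\delta$, while $|\varphi|<1/(\xi_*+\eta)$ on the rest of the contour. The rest contributes a function analytic in $|\xi|<\xi_*+\eta$.

With $u^2=\xi_*/\xi-1$, a segment contributes
$$
\int_{-\delta}^{\delta}\frac{\tilde h(\zeta)\,d\zeta}{1-(\xi/\xi_*)(1-\zeta^2)}=(1+u^2)\int_{-\delta}^{\delta}\frac{\tilde h(\zeta)\,d\zeta}{u^2+\zeta^2},
$$
where $\tilde h=h\,dz/d\zeta$ is analytic on $|\zeta|\le\delta$. The left side is analytic for $\xi\notin[\xi_*,\infty)$. For small $u$ with $\re u>0$, move the segment to the upper semicircle $|\zeta|=\delta$. The last integral then equals $\pi\tilde h(iu)/u$ plus a function analytic in $|u|<\delta$. Finally, $u$ is an analytic function of $\sqrt{1-\xi/\xi_*}$ with a simple zero at $0$.
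\end{proof}

Two standard results will be used. The first is the meromorphic Fredholm theorem \cite[Theorem XIII.13]{RS}. Let $K$ be a meromorphic family of compact operators on a connected open set, with principal parts of finite rank. If $1-K$ is invertible at one point, then $(1-K)^{-1}$ is meromorphic, with principal parts of finite rank.

The second is the transfer theorem \cite[Theorems VI.1 and VI.3]{FS}. For a member of $\mathcal M$ whose only singularity in $|\xi|\le\xi_*$ is $\xi_*$, Taylor coefficients may be estimated term by term from the expansion at $\xi_*$. A term $(1-\xi/\xi_*)^{a}$ with $a\notin\{0,1,2,\dots\}$ contributes asymptotically $\xi_*^{-k}k^{-a-1}/\Gamma(-a)$ to the $k$-th coefficient. The proof is by Cauchy's formula and applies equally to Banach space valued functions.

\begin{theorem}\label{T3}
Let (A1)--(A4) hold and let all intensities be $1$-periodic. There is a finite set $\Sigma\subset[0,\ai]$ with the following property. For every eventually ordered pair of different initial distributions with $\|\vy(0)\|_r<\infty$ for some $r>z_*$, there are $\gamma\in\Sigma$, $\kappa\in\frac12\mathbb Z$ and $C>0$ such that
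\begin{equation}\label{order}
C^{-1}t^\kappa e^{-\gamma t}\le\|\vp^*(t)-\vp^{**}(t)\|\le Ct^\kappa e^{-\gamma t},\qquad t\ge1 .
\end{equation}
The value $\gamma=\ai$ is attained. It holds for all non-zero $\vy(0)$ in a subspace of finite codimension of the finitely supported vectors with zero sum.
\end{theorem}

\begin{proof}
For small $|\xi|$ put $\hat\vy(t)=\sum_{k\ge0}\xi^k\vy(t+k)$, $0\le t\le1$. By periodicity $\hat\vy$ solves the Kolmogorov system, and $\hat\vy(0)=\vy(0)+\xi\hat\vy(1)$. Let $\hat F$ and $\hat b$ be the corresponding functions in (\ref{duh}). Regard $v=(\hat y_n(\cdot))_{n<S}$ as an element of $H=L^2([0,1];\mathbb C^S)$. By (\ref{b}),
$$
\ell(z)v=\int_0^1e^{-G(s,z)}\hat b(s,z)\,ds
$$
defines a bounded linear functional $\ell(z)$ on $H$, analytic in $z\ne0$. Formula (\ref{duh}) at $t=1$ gives
\begin{equation}\label{Fh}
\hat F(0,z)=\frac{F(0,z)+\xi\varphi(z)\ell(z)v}{1-\xi\varphi(z)} .
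\end{equation}

Insert (\ref{Fh}) into (\ref{duh}) for $\hat F(t,z)$, and extract the coefficients of $z^0,\dots,z^{S-1}$ by Cauchy's formula on $|z|=z_*$. Let $e(z)\in H$ be the function $t\mapsto(e^{G(t,z)}z^{-n-1})_{n<S}$. The result is
$$
v=f(\xi)+Vv+K(\xi)v ,
$$
where $V$ is a Volterra operator with a bounded kernel, independent of $\xi$, and
$$
f(\xi)=\frac1{2\pi i}\oint\frac{F(0,z)e(z)}{1-\xi\varphi(z)}\,dz,\qquad
K(\xi)=\frac\xi{2\pi i}\oint\frac{\varphi(z)\,e(z)\ell(z)}{1-\xi\varphi(z)}\,dz .
$$
By Lemma \ref{L2}, $f$ and $K$ belong to $\mathcal M$. Each operator $e(z)\ell(z)$ has rank at most one. So $K(\xi)$ is compact, and its residue in the variable $\sqrt{1-\xi/\xi_*}$ has finite rank. Moreover $1-V-K(0)=1-V$ is invertible.

Apply the Fredholm theorem first in the slit disc, and then in the variable $\sqrt{1-\xi/\xi_*}$ near $0$. It shows that
$$
\mathcal R(\xi)=(1-V-K(\xi))^{-1}\in\mathcal M ,
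$$
and hence $v=\mathcal Rf\in\mathcal M$. The operator $\mathcal R$ does not depend on $\vy(0)$. Let $\Sigma$ consist of $\ai$ and the numbers $\ln|\xi|$ for the poles $\xi$ of $\mathcal R$ with $1\le|\xi|<\xi_*$.

Since $z_*>1$, the vector $(z^{-n-1})_{n\ge0}$ is an analytic $l_1$-valued function near the circle. Cauchy's formula, (\ref{Fh}) and Lemma \ref{L2} now show that the $l_1$-valued function
$$
Y(\xi)=\sum_{k\ge0}\xi^k\vy(k)
$$
belongs to $\mathcal M$. It is analytic in $|\xi|<1$, and its poles in $|\xi|<\xi_*$ are poles of $\mathcal R$. It must have a singularity in $|\xi|\le\xi_*$. Otherwise $\|\vy(k)\|$, and by monotonicity $\|\vy(t)\|$, would decay at a rate greater than $\ai$, contrary to Theorem \ref{T2}(i).

Let $e^\gamma$ be the least modulus of a singularity of $Y$, so that $\gamma\in\Sigma$. Subtract the principal parts at the poles other than $\xi_*$ in $|\xi|\le\xi_*$, and apply the transfer theorem. One obtains
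$$
\vy(k)=k^\kappa e^{-\gamma k}\Bigl(\sum_{i=1}^p\omega_i^k{\mathbf h}_i+o(1)\Bigr)
$$
with $2\kappa\in\mathbb Z$, $p\ge1$, distinct numbers $\omega_i$ of modulus one, and non-zero ${\mathbf h}_i\in l_1$. The Vandermonde matrix $(\omega_i^j)$, $0\le j<p$, is invertible. Hence $\max_{0\le j<p}\|\sum_i\omega_i^{k+j}{\mathbf h}_i\|$ is bounded below by a positive constant, uniformly in $k$. Since $\|\vy(t)\|$ is positive and non-increasing, (\ref{order}) follows.

Finally, $\mathcal R$ has finitely many poles in $|\xi|<\xi_*$, with principal parts of finite rank. So finitely many linear conditions on $\vy(0)$ make $\mathcal Rf$, and with it $Y$, analytic in that disc. Under these conditions $\gamma=\ai$.
\end{proof}

Theorem \ref{T3} includes convergence to a limiting periodic regime $\pi(t)$ from any finitely supported $\vp(0)\ne\pi(0)$. Such a pair is eventually ordered. Applied to the solution $\pi$, formula (\ref{duh}) shows that the generating function of $\pi(0)$ equals $\varphi(z)\ell(z)v/(1-\varphi(z))$, where $v=(\pi_n(\cdot))_{n<S}$. This expression is analytic along $(0,z_0)$, where $z_0>z_*$ is the root of $\bar g$; the singularity at $z=1$ is removable. By Pringsheim's theorem, $\|\pi(0)\|_r<\infty$ for all $r<z_0$.

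\section{Convergence bounds}

Consider the four $M/M/S$ systems of \cite{Z16}, with $S\ge2$. Let $\la(t),\mu(t)$ be bounded non-negative measurable functions with positive means $\bar\la,\bar\mu$, and let $\rho=\bar\la/(S\bar\mu)<1$.

Arrivals are single with intensity $\la(t)$ (classes I, III), or come in batches of size $k\le S$ with intensity $\la(t)/(Sk)$ (classes II, IV). In the state $n$, services are single with intensity $\min(n,S)\mu(t)$ (classes I, II), or come in batches of size $k\le\min(n,S)$ with intensity $\mu(t)/k$ (classes III, IV). Assumptions (A1)--(A4) hold. Write $g^+(t,z)$ for the part of $g(t,z)$ with $k>0$.

The upper bound comes from \cite[Theorem 1 and Section 4]{Z16}. For these systems the tails $w_i(t)=\sum_{j\ge i}y_j(t)$ satisfy a linear system with non-negative off-diagonal entries. With the weights $d_i=z^{i-1}$, $z>1$, one has
\begin{equation}\label{ln}
\|\vy(t)\|\le2\sum_{i\ge1}d_i|w_i(t)|\le2\exp\Bigl(-\int_0^t\inf_i\alpha_i(u)\,du\Bigr)\sum_{i\ge1}d_i|w_i(0)| ,
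\end{equation}
where $-\alpha_i$ are the column sums of the weighted matrix. In all four cases $\alpha_i(t)=-g(t,z)$ for $i>S$. It remains to examine $i\le S$. Put $\varepsilon=1-1/z$ and assume that $\varepsilon\le1/S$.

\subsection{Inhomogeneous $M/M/S$ systems with single service}

For $1\le i\le S$,
$$
\alpha_i(t)+g^+(t,z)=\mu(t)\Bigl(i-\frac{i-1}z\Bigr)\ge\mu(t)\ge S\varepsilon\mu(t).
$$
Since $g=g^+-S\varepsilon\mu$, this means that $\alpha_i(t)\ge-g(t,z)$. For class I this is Zeifman's classical estimate \cite{Z95}.

\subsection{Inhomogeneous $M/M/S$ systems with batch service}

For $1\le i\le S$,
$$
\alpha_i(t)+g(t,z)=\mu(t)\Bigl(\frac1i\sum_{k=1}^iz^{-k}-\sum_{k=i+1}^S\frac{1-z^{-k}}k\Bigr).
$$
Since $z^{-k}\ge1-k\varepsilon$, the bracket is at least
$$
1-\varepsilon\Bigl(\frac{i+1}2+S-i\Bigr)\ge1-S\varepsilon\ge0 .
$$
Again $\alpha_i(t)\ge-g(t,z)$.

\subsection{The exact rate}

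Put $\sigma=1-1/S$. If $z_*\le1/\sigma$, then (\ref{ln}) with $z=z_*$ gives $\|\vy(t)\|\le e^{-\ai t+o(t)}$ whenever $\|\vy(0)\|_{z_*}<\infty$. The condition $z_*\le1/\sigma$ is equivalent to $\bar g'(1/\sigma)\ge0$. Now
$$
z\bar g'(z)=S\bar\mu\bigl(\rho\,U^+(z)-U^-(z)\bigr),
$$
where $U^\pm(z)=z^{\pm1}$ for single transitions and $U^\pm(z)=S^{-1}\sum_{k=1}^Sz^{\pm k}$ for batches. So the condition reads $\rho\ge\rho_S=U^-(1/\sigma)/U^+(1/\sigma)$, with the following values.
$$
\begin{array}{c|cccc}
\text{class}&\rm I&\rm II&\rm III&\rm IV\\ \hline
\rho_S&\sigma^2&\sigma^{S+1}/(1-\sigma^S)&\sigma^2(1-\sigma^S)&\sigma^{S+1}\\
\lim_{S\to\infty}\rho_S&1&1/(e-1)&1-1/e&1/e
\end{array}
$$
Theorem \ref{T2}(iii) now gives the following result, in which periodicity is not required.

\begin{corollary}\label{C1}
In each of the four systems let $\rho_S\le\rho<1$. Then every eventually ordered pair of different initial distributions with $\|\vy(0)\|_r<\infty$ for some $r>z_*$ satisfies
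$$
\lim_{t\to\infty}\frac1t\ln\|\vp^*(t)-\vp^{**}(t)\|=-\ai .
$$
In particular, this holds for any two different distributions with finite support.
\end{corollary}

For class I one has $z_*=\rho^{-1/2}$ and $\ai=(\sqrt{S\bar\mu}-\sqrt{\bar\la})^2$. For class IV one has $z_*=\rho^{-1/(S+1)}$ and
$$
\ai=\bar\mu\sum_{k=1}^S\frac1k\bigl(1-\rho^{k/(S+1)}\bigr)\bigl(1-\rho^{1-k/(S+1)}\bigr).
$$

\section{Examples}

\textbf{Example 1.}
Take intensities of the form used in \cite{Z16}, but with a higher load:
$$
S=100,\qquad\mu(t)=3+\cos2\pi t,\qquad\la(t)=297(1+\sin2\pi t).
$$
Then $\rho=0.99$. The thresholds $\rho_S$ are approximately $0.980$, $0.572$, $0.621$ and $0.362$, so Corollary \ref{C1} applies to all four systems. In class I any two different finitely supported distributions merge at the rate $\ai\approx7.54\cdot10^{-3}$. The general lower bound of \cite{Z16} with the same geometric weights has an exponent of about $1194$. In class IV the rate is $\ai\approx1.49\cdot10^{-4}$, although the drift is the same in every state.

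\medskip\noindent
\textbf{Example 2: the condition on the tails is needed.}
In the homogeneous $M/M/1$ queue with $\rho=\la/\mu<1$, the tails satisfy
$$
w_n'=\la w_{n-1}-(\la+\mu)w_n+\mu w_{n+1},\qquad w_0=0 .
$$
For $0<\theta<\pi$, a small multiple of $w_n=\rho^{n/2}\sin n\theta$ is the tail difference of two distributions. It decays at the rate $\la+\mu-2\sqrt{\la\mu}\cos\theta$. Thus oscillating tails produce every rate strictly between the two exponents displayed in the Introduction.

\medskip\noindent
\textbf{Example 3: bounded batches are needed.}
Take one server with service intensity $6$, and let batches of size $k\ge1$ arrive with intensity $2\cdot3^{-k}$. Let $\vy=(3,-4,1,0,\dots)$, and let $Q$ be the intensity matrix. Then
\begin{gather*}
(Q^T\vy)_0=-3-24=-27,\qquad(Q^T\vy)_1=2+28+6=36,\\
(Q^T\vy)_2=\tfrac23-\tfrac83-7=-9,\qquad(Q^T\vy)_n=2\cdot3^{-n}(3-12+9)=0,\quad n\ge3 .
\end{gather*}
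So $Q^T\vy=-9\vy$. For the initial distributions $(\frac34,0,\frac14,0,\dots)$ and $(0,1,0,\dots)$ the distance equals $2e^{-9t}$. On the other hand $\ai<6$, because $-\bar g(z)\le6(1-1/z)$ for $z\ge1$. If the batch sizes are cut off at any finite level, however large, Theorem \ref{T2} applies and the same pair merges at a rate below $6$.

\medskip\noindent
\textbf{Example 4: assumption (A2) is needed.}
Allow state-dependent batch arrivals. Take a homogeneous chain satisfying (A1), (A3) and (A4) with $S\ge2$, in which $q_{0j}=q_{1j}$ for $j\ge2$ and $q_{01}=q_{10}=a$. Then $(1,-1,0,\dots)$ is an eigenvector of $Q^T$ that decays at a rate of at least $2a$. The number $\ai$ does not depend on $a$.

\section{Conclusion}

Under (A1)--(A4), eventually ordered initial distributions cannot merge at a rate above $\ai$, which is determined by the mean intensities of a long queue. This rate is attained in every periodic model. For the four $M/M/S$ systems above the loads $\rho_S$ it is the rate of all such pairs with light enough tails. In that range the upper bound given by the logarithmic norm is therefore exact in the exponent, with no need for the initial distributions to be stochastically ordered.

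Two questions are left open. For non-periodic intensities, a pair that merges more slowly than $\ai$ along some sequence of times is bounded at all times only with the larger exponent $\beta(\alpha)$, and it is not shown here that this exponent is optimal. The second question, suggested by Example 3, is which unbounded batch distributions allow the rate $\ai$ to be exceeded.

\end{document}
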